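# Optimal regret constants for structured prediction problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gordon's Lagrangian Hedging algorithms turn a convex potential function into a learning rule with $O(\sqrt t)$ regret. The constant in Gordon's bound depends on the worst curvature of the potential. We add one small term to the rule and prove a bound which depends only on the average curvature against *balanced* mixtures of losses. The new bound is exact: for every compact convex hypothesis set and every compact set of linear losses, its infimum over potentials is the best leading constant available to any algorithm which does not know the number of trials. Earlier universality results lose a constant factor and require both sets to be symmetric. When the losses are symmetric, we reach the optimal constant without the extra term. In general the term is needed: on a $d$-dimensional example, the original algorithm loses a factor of $\Omega(\sqrt{d/\log d})$ with every potential covered by Gordon's theorem.

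**Keywords:** Lagrangian Hedging, online linear optimization, minimax regret, anytime algorithms, potential functions, Blackwell approachability.

## 1 Introduction

On trials $t=0,1,2,\ldots$ a learner predicts $y_t\in\mathcal Y$, sees a vector $c_t\in\mathcal C$, and pays $y_t\cdot c_t$. After $t$ trials its regret is

$$\rho_t=\sum_{j<t}y_j\cdot c_j-\min_{y\in\mathcal Y}\sum_{j<t}y\cdot c_j$$

Gordon's Lagrangian Hedging (LH) algorithms [1] keep this quantity small by a very simple rule: predict the normalized gradient of a fixed potential function. For potentials with quadratic growth, Gordon's main theorem gives $\rho_t=O(\sqrt t)$ at all times, with no learning rate to tune.

The structure of a prediction problem shows up in the constant multiplying $\sqrt t$. Each pair $(\mathcal Y,\mathcal C)$ has a best possible constant $\gamma$, and one might hope to reach it by choosing the potential well. We will see that this hope can fail by a factor polynomial in the dimension.

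A small repair is enough. We add to the gradient a multiple of a second LH prediction, computed from the last few trials only. For the repaired algorithm we prove a sharper form of Gordon's bound (Theorem 2). We then show that, for every problem and every $\epsilon>0$, some potential makes the bound read

$$\rho_t\le(\gamma+\epsilon)\sqrt t+O(1)$$

(Theorem 3). We also determine, up to a logarithmic factor, how much the original algorithm can lose as a function of the asymmetry of $\mathcal C$ (Theorems 4 and 5).

## 2 Prediction problems and their rates

### 2.1 Problem definition

Throughout, $\mathcal Y\subset\mathbb R^d$ is compact and convex, and $\mathcal C\subset\mathbb R^d$ is compact. As in [1], we fix a vector $u$ with $u\cdot y=1$ on $\mathcal Y$, adding a coordinate if there is none. We write $|\cdot|$ for the Euclidean norm and $[a]_+=\max(a,0)$.

An algorithm is a map from finite sequences of losses to $\mathcal Y$. It is not told when play will stop. Randomization would not reduce worst-case expected regret, since a random prediction can be replaced by its mean. The *rate* of an algorithm is

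$$\limsup_{t\to\infty}\ \sup_{c_0,\ldots,c_{t-1}\in\mathcal C}\ \rho_t/\sqrt t$$

and the *optimal rate* $\gamma=\gamma(\mathcal Y,\mathcal C)$ is the infimum of the rates of all algorithms. It is nonnegative, and it is finite by [1].

### 2.2 Balanced distributions

Let $\mu$ be a finitely supported distribution on $\mathcal C$, with mean $\bar c$. Define

$$\operatorname{gap}(y,\mu)=y\cdot\bar c-\min_{y'\in\mathcal Y}y'\cdot\bar c$$

The gap is affine in $y$ and nonnegative on $\mathcal Y$. We call $\mu$ *balanced* at $y$ when the gap is zero, that is, when $y$ is a best response to $\mu$.

## 3 Related work

LH extends the potential-based rules of Blackwell [2], Hart and Mas-Colell [3], and Cesa-Bianchi and Lugosi [4]. D'Orazio and Huang [5] added optimism and adaptive learning rates to it. Kwon [6] and Grand-Clément, Kwon and Orabona [7] give broad families of related algorithms which need no tuning. The bounds in these papers measure each update, or its prediction error, by a norm. They do not identify the optimal rate of a general problem.

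The closest results to ours concern the universality of regularization. Srebro, Sridharan and Tewari [8] showed that mirror descent with a suitable regularizer is optimal up to logarithmic factors. Gatmiry, Schneider and Jegelka [9], whose definition of $\gamma$ we use, proved that follow-the-regularized-leader can achieve $O(\gamma\sqrt t)$ with a universal constant. They assume that both sets are centrally symmetric, and they leave the general case open. Our Theorem 3 removes both symmetry assumptions and replaces the universal constant by one arbitrarily close to 1. On the other hand, [9] also gives a procedure for computing its regularizer, and its bound has no additive term.

Several of our ingredients have precedents.

- Using the value of a game as a potential is the idea behind relaxations [10] and the Burkholder method [11]. In their general form those methods solve a minimax problem over $\mathcal Y$ and $\mathcal C$ on each trial. Our algorithm evaluates one gradient and one projection.
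- Abernethy et al. [12] derived $\sqrt t$ lower bounds from ties among best responses. Balanced opponents and the associated differential inequalities are central to the analysis of expert advice in [13, 14, 15].
- Harvey et al. [16] found the optimal anytime constant for two experts. Our inequality (9) is a general version of the self-similar equation which they solve.
- Smoothing a value function while keeping its Bellman inequality is a device of Krylov [17], and our average over time scales is an argument of Krylov–Bogolyubov type.
- Giving extra weight to recent losses is familiar from optimistic learning [18], where it helps on predictable sequences. Here it improves the worst case.

## 4 Regret vectors and potentials

Write

$$h(s)=\max_{y\in\mathcal Y}y\cdot s\qquad\qquad \Delta(y,c)=(y\cdot c)u-c$$

The *regret vector* starts at $s_0=0$ and evolves by

$$s_{t+1}=s_t+\Delta(y_t,c_t) \tag{1}$$

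Directly from the definitions,

$$\rho_t=h(s_t),\qquad y\cdot\Delta(y,c)=0,\qquad \operatorname{gap}(y,\mu)=h(E_\mu\Delta(y,c))$$

The *safe set* $\mathcal S=\{s\mid h(s)\le0\}$ and the cone $\bar{\mathcal Y}=\{\lambda y\mid\lambda\ge0,\ y\in\mathcal Y\}$ are polar to each other.

We call a differentiable convex function $F$ with gradient $f$ an *admissible potential* if, for some norm $\|\cdot\|$ and constants $A\ge0$, $B,C,M>0$ and $1\le p\le2$,

$$F(s)\le0\qquad\text{for all }s\in\mathcal S \tag{2}$$

$$F(s+\Delta)\le F(s)+f(s)\cdot\Delta+C\|\Delta\|^2\qquad\text{for all }s,\Delta \tag{3}$$

$$h(s)\le M\big([F(s)+A]_+/B\big)^{1/p}\qquad\text{for all }s \tag{4}$$

Conditions (2) and (3) are Gordon's, and (4) follows from his conditions (10) and (11). So every potential in his theorem is admissible, with the same constants. Convexity and (3) imply that $f$ is Lipschitz. Let $D$ bound $\|\Delta(y,c)\|^2$ on $\mathcal Y\times\mathcal C$.

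We will need three elementary facts about admissible potentials:

$$f(s)\in\bar{\mathcal Y},\qquad F(s)\le f(s)\cdot s\le(u\cdot f(s))\,h(s),\qquad h(s)\le N\ \Rightarrow\ F(s)\le F(Nu) \tag{5}$$

To see them, note that $0\ge F(s')\ge F(s)+f(s)\cdot(s'-s)$ for $s'\in\mathcal S$. Scaling $s'$ up shows that $f(s)$ is in the polar of $\mathcal S$. Taking $s'=0$ gives the second fact. If $h(s)\le N$, then $s-Nu\in\mathcal S$, so $F(s)-F(Nu)\le f(s)\cdot(s-Nu)\le0$.

The LH algorithm predicts $\hat y(s_t)$, where

$$\hat y(s)=f(s)/(u\cdot f(s))$$

By (5), this is a point of $\mathcal Y$ whenever $f(s)\ne0$, and in particular whenever $F(s)>0$. When $f(s_t)=0$ the prediction is arbitrary. Gordon's main result [1, Theorem 3] gives

$$\rho_t\le M\big((tCD+A)/B\big)^{1/p} \tag{6}$$

## 5 The drift-corrected algorithm

The term $CD$ in (6) allows the opponent to choose, at every state, the loss along which $F$ curves most. But if the recent losses are unbalanced, then some hypothesis has been steadily beating our predictions. A learner with a short memory can detect this drift and profit from it.

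Figure 1 adds such a learner to LH. Here $P$ is Euclidean projection onto $\bar{\mathcal Y}$, the operation which LH performs when its hedging function is quadratic. For the probability simplex, $P(z)=[z]_+$. We call the result drift-corrected Lagrangian Hedging, or DLH.

```
parameters: a potential G, a positive integer n
s ← 0
for t ← 0, 1, 2, ...
    if n² divides t then z ← 0
    ȳ ← ∇G(s) + P(z)/n
    if u·ȳ > 0 then y_t ← ȳ/(u·ȳ)
               else y_t ← any point of Y
    observe c_t
    add Δ(y_t, c_t) to both s and z
end
```

*Figure 1: The DLH algorithm. Deleting the term $P(z)/n$ gives LH.*

Given an admissible $F$, we run DLH with the smoothed potential

$$G=F_n,\qquad F_n(s)=E\,F(s+v)$$

where $v$ is uniform on the Euclidean ball of radius $n^3$. Since $F\le F_n\le F+C\,E\|v\|^2$, the function $F_n$ is itself admissible after subtracting a constant. In particular $\bar y\in\bar{\mathcal Y}$, so the predictions are valid. The parameter $n$ does not depend on the number of trials.

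The quantity which replaces $CD$ is the *balanced curvature* of $F$. For $\delta>0$ let

$$\Lambda_\delta=\sup\ E_\mu\big[F(s+\Delta(\hat y(s),c))-F(s)\big] \tag{7}$$

where the supremum is over all $s$ and $\mu$ such that

$$F(s)>0,\qquad h(s)\ge1/\delta,\qquad\operatorname{gap}(\hat y(s),\mu)\le\delta$$

An empty supremum counts as zero. Define $\Lambda(F)=\lim_{\delta\downarrow0}\Lambda_\delta$. By convexity and (3),

$$0\le\Lambda(F)\le CD$$

## 6 Building potentials from profiles

It is awkward to design $F$ directly, because $\hat y$ depends nonlinearly on $F$. We will instead work with a function whose gradient is already normalized.

A *profile with constant* $\beta>0$ is a convex $C^3$ function $\phi$ on $\mathbb R^d$, with bounded second and third derivatives, which satisfies two conditions. First,

$$\nabla\phi(x)\in\mathcal Y\ \text{ and }\ \phi(x)\ge h(x)\ \text{ for all }x,\qquad\phi(0)\le\beta \tag{8}$$

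Second, writing $w(x)=\phi(x)-x\cdot\nabla\phi(x)$, there is a $K>0$ such that for all $x$ and $\mu$,

$$E_\mu\,c^{\mathrm T}\nabla^2\phi(x)\,c+w(x)\le\beta+K\operatorname{gap}(\nabla\phi(x),\mu) \tag{9}$$

These conditions are preserved by averaging profiles, which makes them convenient.

**Theorem 1** *Suppose there is a profile with constant $\beta$, and let $\beta'>\beta$. Then there is an admissible potential $F\ge0$, positively homogeneous of degree two, such that $h\le\beta'\sqrt F$ and $\Lambda(F)\le1$.*

The potential is the squared gauge of a sublevel set of a slightly averaged profile. The proof is in Appendix B.1.

## 7 Theoretical results

### 7.1 The corrected algorithm

Our first bound replaces $CD$ by $\Lambda(F)$ in the leading term of (6). It applies to every potential for which (6) is sublinear.

**Theorem 2** *Let $F$ be admissible with $p>1$, and let $\epsilon>0$. For every sufficiently large $n$ there is a constant $K$ such that DLH with parameters $F_n$ and $n$ satisfies*

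$$\rho_t\le M\big(t(\Lambda(F)+\epsilon)/B\big)^{1/p}+K$$

*for all $t$ and all sequences of losses in $\mathcal C$.*

Our main result says that, with the right potential, no algorithm can improve on this bound.

**Theorem 3** *For every compact convex $\mathcal Y$ and every compact $\mathcal C$,*

$$\gamma(\mathcal Y,\mathcal C)=\inf\{\beta\mid\text{there is a profile with constant }\beta\}=\inf\,M\sqrt{\Lambda(F)/B}$$

*where the last infimum is over admissible potentials with $p=2$ and their constants. In particular, for every $\epsilon>0$ there are an admissible potential, an integer $n$ and a constant $K$ for which DLH satisfies*

$$\rho_t\le(\gamma+\epsilon)\sqrt t+K$$

*for all $t$ and all sequences of losses in $\mathcal C$.*

Theorem 2 is proved in Appendix A, and Theorem 3 in Appendix B.2.

### 7.2 The original algorithm

Say that $\mathcal C$ has *asymmetry at most* $\alpha\ge1$ if

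$$-\mathcal C\subseteq\alpha\operatorname{conv}\mathcal C+\mathbb Ru$$

Sets with $\mathcal C=-\mathcal C$ have $\alpha=1$. So does the standard experts problem, in which $\mathcal C=[0,1]^d$ and $u$ is the all-ones vector.

**Theorem 4** *Suppose $\mathcal C$ has asymmetry at most $\alpha$, and let $\epsilon>0$. There are an admissible potential and a constant $K$ such that the original LH algorithm satisfies*

$$\rho_t\le\sqrt\alpha\,(\gamma+\epsilon)\Big(\sum_{j<t}\lambda_j^2\Big)^{1/2}+K\max_{j<t}\lambda_j$$

*whenever $c_j\in\lambda_j\mathcal C$ with $\lambda_j\ge0$. The algorithm does not need to know the $\lambda_j$.*

So for symmetric losses and arbitrary $\mathcal Y$, Gordon's own rule comes arbitrarily close to the optimal rate, and it adapts to the scale of the losses as well. This includes expert advice with any fixed number of experts.

The factor $\sqrt\alpha$ is nearly unavoidable.

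**Theorem 5** *For every $k\ge4$ there is a problem of dimension $2k+1$ and asymmetry at most $2k-1$ with*

$$\gamma\le8\sqrt{\ln(2k)/k}$$

*on which the original LH algorithm has rate at least $1/50$ for every admissible potential.*

Theorem 5 bounds the actual regret of LH from below. So no better analysis of the original algorithm with admissible potentials could give Theorem 3. Theorems 4 and 5 are proved in Appendix C.

## 8 Examples

### 8.1 Matrix games

Theorem 2 is informative even for familiar potentials. Let $\mathcal Y$ be the probability simplex on $d\ge3$ actions, and let $\mathcal C$ be the finite set of columns of a loss matrix. Define $\theta\ge0$ by

$$\theta^2=\max\{E_\mu(c_i-c_j)^2\mid\text{actions }i\text{ and }j\text{ are both best responses to }\mu\}$$

where the subscripts denote coordinates.

**Corollary 6** *Let $F(s)=\|[s]_+\|_\nu^2$ with $\nu=2\ln d$, and let $\epsilon>0$. For all large $n$, DLH with parameters $F_n$ and $n$ has rate at most $\theta\sqrt{2e\ln d}+\epsilon$. Every algorithm has rate at least $\theta/\sqrt{2\pi}$.*

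Thus a single explicit potential comes within $O(\sqrt{\log d})$ of the optimal rate of each individual matrix game.

For instance, let action $i$ predict $i/d$ for a binary outcome, under squared loss. Only neighboring actions can tie, so $\theta\le2/d$ and our bound on the rate is $O(\sqrt{\log d}/d)$. The constant in (6) for the same potential is bounded away from zero as $d$ grows.

### 8.2 A problem which needs the correction

Here is the problem behind Theorem 5. Let $\nu=\ln(2k)$, and let $\nu'$ be its conjugate exponent. Take

$$\mathcal Y=\{(y,1)\mid y\in\mathbb R^{2k},\ \|y\|_{\nu'}\le1\}$$

with $u$ the last coordinate vector. Let $\mathcal C$ consist of the $2k$ vectors

$$c^{i,\pm}=\big(\mp e_i,\ \kappa(e_i-\mathbf 1/k),\ 0\big),\qquad i=1,\ldots,k,\qquad\kappa=\frac1{280k}$$

where $e_i$ and $\mathbf 1$ lie in $\mathbb R^k$. The second block of coordinates records which indices have been overused. The $2k$ vectors sum to zero, so the asymmetry is at most $2k-1$. The uniform distribution is the only one with mean zero.

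Against LH, the opponent can attack the indices one at a time, at full strength, while using them equally often in the long run. Against DLH, a run on one index creates a drift in the second block, which the correction exploits. The opponent must then interleave the indices, so each coordinate receives only a $1/k$ share of the variance.

## 9 Discussion

With a correction for short-term drift, the gradient of one time-independent potential is enough to approach the optimal rate of every compact linear prediction problem in finite dimension. For symmetric losses, the gradient alone is enough.

These results concern leading constants. Our additive terms depend on the problem and on $\epsilon$, and they may be very large. The potentials of Theorems 3 and 4 come from the value of a game, and we do not give an efficient way to compute them. We have also treated only the setting of (6), in which the number of trials is unknown. Gordon's theorem has a second bound for a learning rate tuned to a known horizon, where the optimal constant can be smaller than $\gamma$.

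## A Proof of main results—I

This appendix proves Theorem 2. We bound the change in $F_n$ over one block of $\ell=n^2$ trials between resets of $z$. We then show that a block either has nearly balanced losses or decreases the potential. Finally we sum over blocks.

The constants in $O(\cdot)$ in this appendix depend only on $F$ and the problem. Fix $\delta>0$ with $\Lambda_\delta\le\Lambda(F)+\epsilon/2$.

### A.1 The change over one block

Define the remainder

$$R(s,\Delta)=F(s+\Delta)-F(s)-f(s)\cdot\Delta$$

For updates $\Delta=\Delta(y,c)$ it lies in $[0,CD]$. Since $f$ is Lipschitz, $R(s,\cdot)$ is Lipschitz on bounded sets, uniformly in $s$.

Let $Q(z)=|P(z)|^2/2$. By Moreau's decomposition, $z-P(z)\in\mathcal S$, and $Q$ is half the squared distance to $\mathcal S$. So $Q$ has the 1-Lipschitz gradient $P$, and

$$h(z)\le h(P(z))\le\sqrt{2Q(z)}\ \max_{y\in\mathcal Y}|y| \tag{10}$$

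Consider a block which starts at regret vector $s$. For trials $t$ in the block, write $\Delta_t=\Delta(y_t,c_t)$ and $z_t=s_t-s$. Let $z=\sum_t\Delta_t$ be the total update. The vector $\nabla F_n(s_t)+P(z_t)/n$ is a multiple of $y_t$, so it is orthogonal to $\Delta_t$. The first-order terms therefore cancel, leaving

$$F_n(s_{t+1})+\frac{Q(z_t+\Delta_t)}n\le F_n(s_t)+\frac{Q(z_t)}n+E_vR(s_t+v,\Delta_t)+\frac{|\Delta_t|^2}{2n}$$

The vectors $s_t+v$ and $s+v$ are uniform on balls of radius $n^3$ whose centers are $O(n^2)$ apart. Their distributions are thus within $O(1/n)$ in total variation. As $R$ is bounded, replacing $s_t+v$ by $s+v$ costs $O(1/n)$. Summing over the block gives

$$F_n(s+z)-F_n(s)\le E_v\sum_tR(s+v,\Delta_t)+O(\ell/n)-Q(z)/n \tag{11}$$

### A.2 Balanced and unbalanced blocks

**Lemma 7** *For every sufficiently large $n$ there is an $N>0$ such that each block starting with $h(s)\ge N$ increases $F_n$ by at most $\ell(\Lambda(F)+\epsilon)$.*

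PROOF: We first choose $N$ as a function of $n$. By (4) and (5), when $h(s)$ is large,

$$u\cdot f(s)\ge\frac{B(h(s)/M)^p-A}{h(s)}$$

Since $p>1$, this tends to infinity with $h(s)$. If $\bar y=(u\cdot\bar y)y$ with $y\in\mathcal Y$, then

$$y-\hat y(s)=\frac{(\bar y-f(s))-\big(u\cdot(\bar y-f(s))\big)y}{u\cdot f(s)}$$

The vectors $f(s+v)$ for $|v|\le n^3$, and the vectors $\bar y$ used during the block, are all within $O(n^3)$ of $f(s)$. So we may choose $N$ such that $h(s)\ge N$ implies

$$F(s+v)>0,\qquad h(s+v)\ge1/\delta,\qquad|y_t-\hat y(s+v)|\le1/n$$

for all $|v|\le n^3$ and all $t$ in the block. In particular,

$$|\Delta_t-\Delta(\hat y(s+v),c_t)|=O(1/n) \tag{12}$$

Suppose first that $h(z)\ge\ell\delta/2$. By (10), $Q(z)/n$ is at least a positive constant times $\delta^2n\ell$. The other terms on the right of (11) total at most $\ell(CD+O(1/n))$. For large $n$ the potential therefore decreases.

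Suppose instead that $h(z)<\ell\delta/2$. Let $\mu$ be the empirical distribution of the losses in the block. By (12), for large $n$ and every $v$,

$$\operatorname{gap}(\hat y(s+v),\mu)=h\Big(\frac1\ell\sum_t\Delta(\hat y(s+v),c_t)\Big)\le\frac{h(z)}\ell+O(1/n)\le\delta$$

So the pair $(s+v,\mu)$ is allowed in (7). The bracket in (7) equals $R(s+v,\Delta(\hat y(s+v),c))$, because the first-order term vanishes. Using (12) again,

$$\sum_tR(s+v,\Delta_t)\le\ell\Lambda_\delta+O(\ell/n)$$

Substituting in (11) and dropping $-Q(z)/n$ proves the lemma. □

### A.3 Summing over blocks

PROOF **(of Theorem 2)**: Fix $n$ and $N$ as in Lemma 7. Given $t$, let $t_1\le t$ be the most recent start of a block. Let $t_0\le t_1$ be the last start of a block at which $h<N$. It exists because $s_0=0$.

We have $\rho_t\le h(s_{t_1})+O(\ell)$, so we are done if $t_0=t_1$. Otherwise $h(s_{t_0+\ell})\le N+O(\ell)$. The last fact in (5) then bounds $F_n(s_{t_0+\ell})$ by a constant $K_0$ which does not depend on $t$ or on the losses. Lemma 7 applies to each block between $t_0+\ell$ and $t_1$, so

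$$F(s_{t_1})\le F_n(s_{t_1})\le K_0+t(\Lambda(F)+\epsilon)$$

Now apply (4) and the subadditivity of $a\mapsto a^{1/p}$. □

## B Proof of main results—II

### B.1 From a profile to a potential

The next lemma is a more detailed form of Theorem 1.

**Lemma 8** *Suppose there is a profile with constant $\beta<\beta'$. Then there is an admissible $F\ge0$, positively homogeneous of degree two, with $\sqrt F$ convex and $h\le\beta'\sqrt F$. Moreover there are a number $\delta>0$ and positive semidefinite matrices $H_s$, with $H_su=0$, such that whenever $F(s)\ge1$:*

*(a) $F(s+\Delta(\hat y(s),c))-F(s)=c^{\mathrm T}H_sc+O(F(s)^{-1/2})$, uniformly over $s$ and $c\in\mathcal C$;*

*(b) $E_\mu\,c^{\mathrm T}H_sc\le1$ if $\operatorname{gap}(\hat y(s),\mu)\le\delta$.*

Since $F(s)\to\infty$ as $h(s)\to\infty$, properties (a) and (b) give $\Lambda(F)\le1$.

PROOF: By (8) and convexity, every profile satisfies

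$$h\le\phi\le h+\beta,\qquad0\le w\le\phi(0)\le\beta,\qquad\nabla^2\phi(x)\,u=0$$

*Controlling the radial direction.* For $\eta>0$ let

$$\psi(x)=\frac1\eta\int_1^{1+\eta}\frac{\phi(ax)}a\,da$$

The integrand has gradient $\nabla\phi(ax)$, Hessian $a\nabla^2\phi(ax)$, and $w$-function $w(ax)/a$. Both terms on the left of (9) are nonnegative, and the gap is affine in its first argument. So $\psi$ is a profile with constant $(1+\eta)\beta$. Also,

$$x^{\mathrm T}\nabla^2\psi(x)x\le\frac{1+\eta}\eta\,x\cdot\big(\nabla\phi((1+\eta)x)-\nabla\phi(x)\big)\le\frac{1+\eta}\eta\big(h(x)-\phi(x)+w(x)\big)\le\frac{1+\eta}\eta\,\beta$$

Choose $\eta$ with $(1+\eta)\beta<\beta'$, and rename $\psi$ and its constant as $\phi$ and $\beta$. Now $x^{\mathrm T}\nabla^2\phi(x)x$ is bounded. We have $\nabla w=-\nabla^2\phi\,x$ and $|\nabla^2\phi\,x|^2\le\|\nabla^2\phi\|_{\mathrm{op}}\,x^{\mathrm T}\nabla^2\phi\,x$. Hence

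$$|\nabla w(x)|=O(1),\qquad|x\cdot\nabla w(x)|=O(1) \tag{13}$$

*Defining the potential.* Let

$$\sigma(s)=\inf\{a>0\mid\phi(s/a)\le\beta'\},\qquad F=\sigma^2$$

The function $\sigma$ is the gauge of a convex set which lies between $\{h\le\beta'-\beta\}$ and $\{h\le\beta'\}$. So it is convex and positively homogeneous, and

$$[h]_+/\beta'\le\sigma\le[h]_+/(\beta'-\beta) \tag{14}$$

This gives (2). It also gives (4), with $A=0$, $B=1$, $M=\beta'$ and $p=2$.

For $s\notin\mathcal S$, write $\sigma=\sigma(s)$ and $x=s/\sigma$. Then $\phi(x)=\beta'$, and

$$q:=x\cdot\nabla\phi(x)=\beta'-w(x)\ge\beta'-\beta$$

The derivative of $a\phi(s/a)-\beta'a$ with respect to $a$ is $-q\neq0$ at $a=\sigma$. By the implicit function theorem, $\sigma$ is $C^2$ outside $\mathcal S$. Its first two derivatives in a direction $\Delta$ are

$$\dot\sigma=\frac{\nabla\phi(x)\cdot\Delta}q,\qquad\ddot\sigma=\frac{(\Delta-\dot\sigma x)^{\mathrm T}\nabla^2\phi(x)(\Delta-\dot\sigma x)}{\sigma q}$$

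It follows that $\hat y(s)=\nabla\phi(x)$. It also follows that the second derivative $2\dot\sigma^2+2\sigma\ddot\sigma$ of $F$ is $O(|\Delta|^2)$, uniformly outside $\mathcal S$.

By (14), $F$ has gradient zero on $\mathcal S$. Outside $\mathcal S$ its gradient has length $O(\sigma)$, so the gradient is continuous everywhere. A segment meets the convex set $\mathcal S$ in at most one subsegment, so the gradient is globally Lipschitz. This proves (3).

*The increments.* Set $H_s=\nabla^2\phi(x)/q$ and $\delta=(\beta'-\beta)/K$. If the gap is at most $\delta$, then (9) gives

$$E_\mu c^{\mathrm T}\nabla^2\phi(x)c\le\beta'-w(x)=q$$

which is (b).

For (a), suppose $\sigma\ge1$. Let $\Delta=\Delta(\hat y(s),c)$ and $s'=s+\Delta$, and consider

$$g(a)=a\phi(s'/a)-\beta'a,\qquad g'(a)=w(s'/a)-\beta'\le-(\beta'-\beta)$$

We have $\nabla\phi(x)\cdot\Delta=0$ and $\nabla^2\phi(x)u=0$. So convexity and Taylor's theorem give

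$$0\le g(\sigma)=\sigma\big(\phi(x+\Delta/\sigma)-\phi(x)\big)=\frac{c^{\mathrm T}\nabla^2\phi(x)c}{2\sigma}+O(\sigma^{-2})$$

The unique zero of $g$ is $\sigma'=\sigma(s')$, and therefore $0\le\sigma'-\sigma=O(1/\sigma)$. For $a\in[\sigma,\sigma']$, the two bounds in (13) give

$$|w(s'/a)-w(x)|\le|w(s'/a)-w(s'/\sigma)|+|w(s'/\sigma)-w(x)|=O(\ln(a/\sigma))+O(1/\sigma)$$

Thus $g'=-q+O(1/\sigma)$ on this interval, and $\sigma'-\sigma=g(\sigma)/q+O(\sigma^{-2})$. Multiplying by $\sigma'+\sigma=2\sigma+O(1/\sigma)$ proves (a). □

### B.2 From an arbitrary algorithm to a profile

**Lemma 9** *For every $\beta>\gamma$ there is a profile with constant $\beta$.*

PROOF: Choose $\beta_0\in(\gamma,\beta)$. Some algorithm guarantees $\rho_t\le\beta_0\sqrt t+b$ for all $t$, where $b$ is a constant. The constants in $O(\cdot)$ below depend only on $\beta_0$, $b$ and the problem.

*The value function.* For integers $\tau\ge1$ define

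$$U(x,\tau)=\inf_{\text{algorithms}}\ \sup_{t\ge0,\ c_0,\ldots,c_{t-1}}\Big[h(x+s_t)-\beta_0\sqrt{\tau+t}\Big]$$

Taking $t=0$ gives a lower bound on $U$, and the algorithm above gives an upper bound:

$$h(x)-\beta_0\sqrt\tau\le U(x,\tau)\le h(x)+b \tag{15}$$

Comparing the brackets term by term gives

$$|U(x,\tau+1)-U(x,\tau)|\le\frac{\beta_0}{2\sqrt\tau},\qquad U(x+x',\tau)\le U(x,\tau)+h(x') \tag{16}$$

Averaging the predictions of two algorithms averages their regret vectors, so $U$ is convex in $x$. By (16), $U$ is Lipschitz in $x$, its subgradients lie in $\mathcal Y$, and $U(x+\lambda u,\tau)=U(x,\tau)+\lambda$.

Take an algorithm within $\eta$ of the infimum defining $U(x,\tau)$, and let $y$ be its first prediction. Its continuation after a first loss $c$ shows that

$$U(x-c,\tau+1)+y\cdot c=U(x+\Delta(y,c),\tau+1)\le U(x,\tau)+\eta$$

Average over $c\sim\mu$, use $-y\cdot\bar c\le h(-\bar c)$, and let $\eta\downarrow0$. The result is

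$$E_\mu U(x-c,\tau+1)\le U(x,\tau)+h(-\bar c) \tag{17}$$

*Smoothing.* Let $m$ be a large integer, let $r=m^2$, and restrict attention to $m^5\le\tau\le m^7$. With $Z$ a standard Gaussian vector, set $V(x,\tau)=E\,U(x+rZ,\tau)$ for integer $\tau$, and interpolate linearly in $\tau$.

The function $V$ is convex and smooth in $x$, with $\nabla V\in\mathcal Y$. Since $U$ is Lipschitz, the second and third derivatives of $V$ in $x$ are $O(r^{-1})$ and $O(r^{-2})$. Inequality (17) passes to $V$ at integer times. Expanding $V(x-c,j+1)$ in $c$ gives

$$V(x,j+1)-V(x,j)+\tfrac12E_\mu c^{\mathrm T}\nabla^2V(x,j+1)c\le\operatorname{gap}(\nabla V(x,j+1),\mu)+O(r^{-2})$$

Let $j<\tau<j+1$. By (16), $V(\cdot,\tau)-V(\cdot,j+1)$ is the Gaussian smoothing of a function bounded by $O(\tau^{-1/2})$. Its gradient and Hessian are therefore $O(\tau^{-1/2}r^{-1})=O(r^{-2})$. So at every non-integer $\tau$,

$$\partial_\tau V+\tfrac12E_\mu c^{\mathrm T}\nabla^2V\,c\le\operatorname{gap}(\nabla V,\mu)+O(r^{-2}) \tag{18}$$

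*Averaging over scales.* Define $\phi_\tau(x)=V(\sqrt\tau\,x,\tau)/\sqrt\tau$. By (15), Jensen's inequality and the concavity of the square root,

$$h-\beta_0\le\phi_\tau\le h+O(m^{-1/2}) \tag{19}$$

At the point $(\sqrt\tau\,x,\tau)$ we have $\nabla V=\nabla\phi_\tau$, $\sqrt\tau\,\nabla^2V=\nabla^2\phi_\tau$, and

$$2\sqrt\tau\,\partial_\tau V=\phi_\tau-x\cdot\nabla\phi_\tau+2\tau\,\partial_\tau\phi_\tau$$

Multiply (18) by $2\sqrt\tau$. Since $\sqrt\tau\le m^{7/2}$ and the gap is nonnegative,

$$E_\mu c^{\mathrm T}\nabla^2\phi_\tau\,c+\phi_\tau-x\cdot\nabla\phi_\tau+2\tau\,\partial_\tau\phi_\tau\le2m^{7/2}\operatorname{gap}(\nabla\phi_\tau,\mu)+O(m^{-1/2}) \tag{20}$$

Now let

$$\phi=\beta_0+\frac1{2\ln m}\int_{m^5}^{m^7}\phi_\tau\,\frac{d\tau}\tau$$

The weights in this integral total 1. So $\phi$ is smooth and convex, with bounded second and third derivatives, and $\nabla\phi\in\mathcal Y$. By (19), $\phi\ge h$ and $\phi(0)\le\beta_0+O(m^{-1/2})$.

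Average (20) with the same weights. The time derivative integrates to $(\phi_{m^7}-\phi_{m^5})/\ln m$, which is $O(1/\ln m)$ uniformly in $x$ by (19). Because the gap is affine in its first argument, we obtain

$$E_\mu c^{\mathrm T}\nabla^2\phi(x)c+w(x)\le\beta_0+O(1/\ln m)+2m^{7/2}\operatorname{gap}(\nabla\phi(x),\mu)$$

For large $m$, this makes $\phi$ a profile with constant $\beta$. □

PROOF **(of Theorem 3)**: Let $\beta_*$ be the infimum over profiles and $\gamma_*$ the infimum over potentials. Lemma 9 gives $\beta_*\le\gamma$. Theorem 1 gives $\gamma_*\le\beta_*$. Theorem 2 supplies algorithms with rates at most $\gamma_*+\epsilon$ for every $\epsilon>0$, so $\gamma\le\gamma_*$. The three numbers are therefore equal. The regret bound follows by applying Theorem 2 to a nearly optimal potential. □

## C Additional proofs

### C.1 Bounded asymmetry

PROOF **(of Theorem 4)**: Take $F$ from Lemmas 8 and 9, with $\beta'=\gamma+\epsilon/2$. Given $c\in\mathcal C$, choose a distribution $\mu'$ whose mean lies in $-c/\alpha+\mathbb Ru$. Let $\mu$ put weight $1/(1+\alpha)$ on $c$ and the remaining weight on $\mu'$.

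The mean of $\mu$ is a multiple of $u$, so $\mu$ is balanced at every hypothesis. Lemma 8(b), Jensen's inequality and $H_su=0$ give

$$1\ge\Big(\frac1{1+\alpha}+\frac\alpha{1+\alpha}\cdot\frac1{\alpha^2}\Big)c^{\mathrm T}H_sc=\frac{c^{\mathrm T}H_sc}\alpha$$

Fix $\eta>0$. By Lemma 8(a) and homogeneity, there is an $N$ such that a loss in $\lambda\mathcal C$ increases $F$ by at most $(1+\eta)\alpha\lambda^2$ whenever $F(s)\ge N\lambda^2$. If instead $F(s)<N\lambda^2$, subadditivity of $\sqrt F$ shows that the next value of $F$ is at most $N'\lambda^2$, for a constant $N'$. By induction,

$$F(s_t)\le(1+\eta)\alpha\sum_{j<t}\lambda_j^2+N'\max_{j<t}\lambda_j^2$$

Use $\rho_t\le\beta'\sqrt{F(s_t)}$ and take $\eta$ small. □

### C.2 The separation

We prove Theorem 5 for the problem of Section 8.2. There $h(s)$ is the $\nu$-norm of the first $2k$ coordinates of $s$, plus its last coordinate.

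PROOF **(of the upper bound on $\gamma$)**: Let $Z$ be a standard Gaussian vector, and put $r=\sqrt{2/k}$ and $\omega=E\,h(Z)$. The Gaussian moment bound gives

$$\omega\le(2k\,E|Z_1|^\nu)^{1/\nu}\le e\sqrt\nu$$

We claim that $\phi(x)=E\,h(x+rZ)$ is a profile with constant $2r\omega$. Since $2r\omega<8\sqrt{\ln(2k)/k}$, Theorem 3 then gives the bound.

Let $J=\nabla h(x+rZ)$, which exists and lies in $\mathcal Y$ almost surely. Then

$$\nabla\phi=E\,J,\qquad\nabla^2\phi=E[JZ^{\mathrm T}]/r,\qquad\operatorname{tr}\nabla^2\phi\le\omega/r,\qquad w\le\phi(0)=r\omega$$

Condition (8) and the bounds on derivatives hold because $\phi$ is a Gaussian smoothing of $h$. It remains to show that $E_\mu c^{\mathrm T}\nabla^2\phi\,c\le r\omega+K\operatorname{gap}(\nabla\phi,\mu)$ for some $K$.

Under the uniform distribution, $E\,cc^{\mathrm T}\preceq I/k$. So if every loss vector has $\mu$-probability less than $1/k$, then $E_\mu cc^{\mathrm T}\preceq2I/k$, and

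$$E_\mu c^{\mathrm T}\nabla^2\phi\,c\le2\omega/(kr)=r\omega$$

The remaining distributions form a compact set on which $\bar c\ne0$. The $\nu'$-ball is strictly convex, so each of them has a unique best response $y_\mu$, which is continuous in $\mu$. By compactness, for each $\eta>0$ there is a $K_\eta$ such that

$$|y-y_\mu|^2\le\eta+K_\eta\operatorname{gap}(y,\mu)$$

for all these $\mu$ and all $y\in\mathcal Y$. Apply this with $y=J$ and take expectations. Since $\nabla^2\phi=E[(J-y_\mu)Z^{\mathrm T}]/r$, the Cauchy–Schwarz inequality gives

$$E_\mu c^{\mathrm T}\nabla^2\phi\,c\le L\sqrt{\eta+K_\eta\operatorname{gap}(\nabla\phi,\mu)}\le L\sqrt\eta+\frac{LK_\eta}{2\sqrt\eta}\operatorname{gap}(\nabla\phi,\mu)$$

where $L$ depends only on $k$. Choosing $L\sqrt\eta\le r\omega$ proves the claim. □

PROOF **(of the lower bound for LH)**: Let $\beta=1/50$. Suppose LH with an admissible $F$ has rate less than $\beta$. Then $\rho_t\le\beta\sqrt t$ on every sequence, for all sufficiently large $t$. Write $\Phi_t=F(s_t)$. By convexity and (3),

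$$0\le\Phi_{t+1}-\Phi_t\le CD$$

*Making the potential positive.* Under independent uniform losses, $E\rho_t=E\|\sum_{j<t}c_j\|_\nu\to\infty$. By (4), some finite sequence therefore makes $\Phi_t$ positive. Extend it to a large time $t_0$ at which all $2k$ losses have been used equally often. From now on we consider only sequences with this prefix. For $t\ge t_0$, (5) gives

$$y_t\cdot s_t>0,\qquad u\cdot f(s_t)\ge\Phi_t/(\beta\sqrt t) \tag{21}$$

*A limit on how much the predictions can move.* Put $X_t=[(y_{t+1}-y_t)\cdot c_{t+1}]_+$. By convexity,

$$\Phi_{t+2}-\Phi_t\ge f(s_t)\cdot(s_{t+2}-s_t)=(u\cdot f(s_t))\,(y_{t+1}-y_t)\cdot c_{t+1}$$

The left side is also nonnegative. So on every sequence,

$$\sum_{t_0\le t<T}\frac{X_t}{\beta\sqrt t}\le\sum_{t_0\le t<T}\frac{\Phi_{t+2}-\Phi_t}{\Phi_t}\le3\ln T+O(1) \tag{22}$$

To check the last step, note that the terms with $\Phi_t<4CD$ total at most $12CD/\Phi_{t_0}$. For each other term, the ratio $a=\Phi_{t+2}/\Phi_t$ lies in $[1,3/2]$, so $a-1\le\frac32\ln a$. These logarithms telescope to at most $2\ln T+O(1)$, because $\Phi_t\le CDt$.

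*The opponent.* We now construct a random sequence which violates (22). It runs in cycles. A cycle starting at time $\tau$ sets $m=\lceil11\beta\sqrt\tau\rceil$ and performs the following *excursion* for each $i=1,\ldots,k$ in turn.

1. Play $c^{i,+}$ for $m$ trials.
2. For $6m$ trials, independently play $c^{i,+}$ with probability $1/4$ and $c^{i,-}$ otherwise.
3. For $7m$ trials, play these two vectors so that each is used exactly $7m$ times in the whole excursion.

The losses in a cycle sum to zero. A cycle has length $14km=O(\sqrt\tau)$, so for large $\tau$ we have $\rho_t\le m/10$ throughout it.

Let $x_t=-\sum_{j<t}c_j$. During excursion $i$, the first block of $x_t$ is $v_te_i$ for an integer $v_t$. The second block has 1-norm at most $2\kappa\cdot14km=m/10$. Since $s_t-x_t$ is a multiple of $u$, (21) gives

$$h(x_t)-y_t\cdot x_t=h(s_t)-y_t\cdot s_t\le m/10$$

We also have $h(x_t)\ge|v_t|$ and $y_t\cdot x_t\le y_{t,i}v_t+m/10$. Therefore

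$$|v_t|\ge m\quad\Longrightarrow\quad y_{t,i}\operatorname{sign}(v_t)\ge4/5 \tag{23}$$

Let $t_1$ and $t_2$ be the first and last trials of step 2. Both $y_t$ and $y_{t+1}$ are determined before $c_{t+1}$ is drawn, so

$$\sum_{t=t_1}^{t_2-1}E\,X_t\ge\frac14\sum_{t=t_1}^{t_2-1}E\,(y_{t+1}-y_t)\cdot c^{i,+}=\frac14E\,(y_{t_2}-y_{t_1})\cdot c^{i,+}$$

Here $v_{t_1}=m$, while $v_{t_2}$ has mean $-2m+\frac12$ and variance $O(m)$. So $v_{t_2}\le-m$ with probability $1-o(1)$. On this event, (23) gives

$$(y_{t_2}-y_{t_1})\cdot c^{i,+}\ge8/5-4\kappa$$

Off this event the same quantity is bounded. Hence, for large $\tau$, each excursion contributes at least $1/4$ to $\sum E\,X_t$.

A cycle thus adds at least $(1-o(1))\,k/(4\beta\sqrt\tau)$ to the expectation of the left side of (22). It increases $\ln t$ by $(1+o(1))\,154k\beta/\sqrt\tau$. Summing over cycles, that expectation is at least

$$(1-o(1))\frac{\ln T}{616\beta^2}$$

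Since $1/(616\beta^2)>4$, this contradicts (22). □

### C.3 Matrix games

PROOF **(of Corollary 6)**: For $s\notin\mathcal S$ let $\xi=[s]_+/\|[s]_+\|_\nu$, and take powers of $\xi$ coordinatewise. Since $\nu>2$,

$$\tfrac12\nabla^2F(s)=(\nu-1)\operatorname{diag}(\xi^{\nu-2})-(\nu-2)\,\xi^{\nu-1}(\xi^{\nu-1})^{\mathrm T},\qquad\hat y(s)\propto\xi^{\nu-1}$$

Both are continuous functions of $\xi$, which ranges over a compact set. The gradient of $F$ is continuous and vanishes on $\mathcal S$. So $F$ is admissible with $A=0$, $B=M=1$ and $p=2$.

As $h(s)\to\infty$, a bounded change in $s$ changes $\xi$ by $o(1)$. So for $\Delta=\Delta(\hat y(s),c)$,

$$F(s+\Delta)-F(s)\le(\nu-1)\sum_i\xi_i^{\nu-2}\Delta_i^2+o(1)$$

If $\Lambda(F)>0$, take pairs $(s,\mu)$ which approach the supremum in (7) as $\delta\downarrow0$. Pass to a subsequence along which $(\xi,\mu)$ converges. In the limit the gap is zero, so every action $i$ with $\xi_i>0$ is a best response to $\mu$. For each such $i$, Jensen's inequality gives

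$$E_\mu\Delta_i^2\le\sum_j\hat y_j\,E_\mu(c_j-c_i)^2\le\theta^2$$

By Hölder's inequality, $\sum_i\xi_i^{\nu-2}\le d^{2/\nu}=e$. Thus $\Lambda(F)\le2e\,\theta^2\ln d$, and Theorem 2 gives the upper bound.

The lower bound is the usual argument from ties, as in [12]. Draw the losses independently from a distribution $\mu$ which attains $\theta$, with best responses $i$ and $j$. No algorithm has smaller expected loss than these actions. So the expected regret is at least half the expected absolute difference between their total losses. By the central limit theorem, this is $(\theta/\sqrt{2\pi}+o(1))\sqrt t$. □
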